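\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TA}{T^*_{\mathrm{A}}}
\newcommand{\TNA}{T^*_{\mathrm{NA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde O}

\begin{document}

\title{Adaptivity in Noise-Free Group Testing:\\ A Second-Order Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noise-free group testing, $K$ defective items among $N$ are to be found from
pooled tests, with a fixed probability of error. When $K\le N^\theta$ with
$\theta<\ln 2/(1+\ln 2)\approx0.409$, the optimal numbers of adaptive and
nonadaptive tests are known to have ratio tending to $1$. This leaves open how
many tests adaptivity actually saves.

We determine the saving throughout this range, up to a polylogarithmic factor and
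an additive constant: it is $K^{2-\ln2}/N^{1-\ln2}$. In particular there is a
second phase transition, at $\theta_0=(1-\ln2)/(2-\ln2)\approx0.235$. For
$K\le N^{\theta_0}$, adaptivity saves only a bounded number of tests. For larger
exponents it saves a power of $N$, whatever nonadaptive design is used.
\end{abstract}

\section{Introduction}

Group testing, introduced by Dorfman \cite{dorfman}, looks for a few defective
items in a large population by testing pools of items. In the noise-free model a
pool tests positive exactly when it contains a defective. The tester may work in
one of two ways:
\begin{itemize}
\item \textbf{Nonadaptively}, fixing all the pools before seeing any outcome;
\item \textbf{Adaptively}, choosing each pool in the light of earlier outcomes.
\end{itemize}

Aldridge \cite{aldridge} compared these with channel coding without and with
feedback, and argued that adaptivity should be worth little when a small error
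probability is allowed. He asked whether the two optimal numbers of tests are
equal, exactly or asymptotically, or whether there is a gap between them. Johnson
\cite{johnson} also raised the problem of measuring the gain precisely.

For the noise-free model the asymptotic question has been answered. With
$K\approx N^\theta$ defectives among $N$ items, the two numbers have ratio tending
to $1$ precisely when $\theta\le\ln2/(1+\ln2)$ \cite{cghl1,cghl2}. In that range,
however, these results bound the difference only by $o(K\ln N)$.

In this paper we find the order of the difference, up to logarithmic factors, for
$\theta<\ln2/(1+\ln2)$. Theorem~\ref{main} shows that it is bounded for
$\theta\le(1-\ln2)/(2-\ln2)$, and grows as an explicit power of $N$ beyond that
point. The main difficulty is the converse. It must hold for every design and every
fixed error probability, and must detect a loss far smaller than the square root of
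the number of tests. Fano's inequality is much too coarse for this. We use instead
an interpolation between the actual outcomes and independent ones.

Section II fixes notation and reviews the first-order theory. Section III states
and proves the main theorem, except for one inequality, which is verified in the
Appendix. Section IV lists what remains open.

\section{The information theoretic approach to first order}

The defective set is uniformly distributed over the $M=\binom NK$ sets of size $K$,
and $K$ is known. Tests are noise-free. A nonadaptive design with $T$ tests gives
each item $i$ a \emph{column} $c_i\subseteq\{1,\dots,T\}$, the set of tests
containing it. The outcome $y\in\{0,1\}^T$ is the indicator of the union of the
defective columns. We write $\TNA$ and $\TA$ for the least numbers of nonadaptive
and adaptive tests that recover the defective set with average error probability at
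most $\epsilon\in(0,1)$. No limit is placed on computation. The binary entropy
function, in bits, is $h$. Put
\[
\lambda=\frac KN,\qquad \gamma=\lambda^{1-\ln2},\qquad G=K\gamma,\qquad
\theta_0=\frac{1-\ln2}{2-\ln2},\qquad\theta_1=\frac{\ln2}{1+\ln2}.
\]

Since $T$ tests have at most $2^T$ outcomes, we have the counting bound \cite{bja}
\begin{equation}\label{count}
\TNA\ge\TA\ge\log_2M+\log_2(1-\epsilon).
\end{equation}
Hwang's algorithm \cite{hwang} gives $\TA\le\log_2M+O(K)$. For nonadaptive testing,
Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1,cghl2} proved the
following.

\begin{theorem}\label{known}
Fix $\epsilon,\theta\in(0,1)$ and let $K=\lfloor N^\theta\rfloor$. As $N\to\infty$,
\[
\TNA=(1+o(1))\max\Big\{1,\frac{\theta}{(1-\theta)\ln2}\Big\}\log_2M .
\]
\end{theorem}

The case $\theta\le1/3$ is due to Scarlett and Cevher \cite{sc}. The design used in
\cite{cghl1}, with a nearly constant number of tests per item, had been studied by
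Johnson, Aldridge and Scarlett \cite{jas}. The sharpness of the threshold and
related detection problems are treated in \cite{nwz,cghwz}, and finite-length
converses in \cite{johnson}. See \cite{survey} for a survey. We know of no earlier
result showing that $\TNA-\TA$ is unbounded for some $\theta<\theta_1$.

\section{The adaptivity gap}

\begin{theorem}\label{main}
Consider the noise-free model, and fix $\epsilon\in(0,1)$ and $\theta<\theta_1$.
There are an absolute constant $A$ and a constant $C=C(\epsilon)$ such that, for
all large $N$ and all $1\le K\le N^\theta$,
\[
\frac{G}{(\ln N)^A}-1\;\le\;\TNA-\TA\;\le\;C\,(G+1).
\]
\end{theorem}

For $K=\lfloor N^\theta\rfloor$, Theorems \ref{known} and \ref{main} together give
\[
\TNA-\TA=\begin{cases}
O(1), & 0\le\theta\le\theta_0,\\
N^{(2-\ln2)(\theta-\theta_0)+o(1)}, & \theta_0<\theta<\theta_1,\\
\Theta(K\ln N), & \theta_1<\theta<1 .
\end{cases}
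\]

Here is a heuristic explanation of $G$. A design close to the counting bound must
have nearly uniform outcomes, so a typical item is in about $\Delta=\ln(1/\lambda)$
tests. For a uniformly random $y$, about $N'=N2^{-\Delta}$ items have all their
tests positive. A real outcome has $K$ more such items, namely the defectives. This
excess is visible once $K^2/N'=G$ is large, and then the outcomes cannot be nearly
uniform.

The proof has three parts. In each, $\epsilon$, $\theta$ and $K$ are as in
Theorem~\ref{main}, and $N$ is large.

\begin{proposition}\label{design}
$\TNA\le\log_2M+C_0G+C_\epsilon$, where $C_0$ is absolute and $C_\epsilon$ depends
only on $\epsilon$.
\end{proposition}

\begin{proposition}\label{adaptive}
$\TA\le\log_2M+O(K\lambda^{1/3}\ln N+\ln^2N)$.
\end{proposition}

\begin{proposition}\label{converse}
If $\TNA\le\log_2M+r$ with $1\le r\le G$, then $G\le r(\ln N)^{A_0}$, where $A_0$
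is absolute.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The upper bound follows from Proposition~\ref{design} and \eqref{count}. Take
$A=A_0+3$. The lower bound is trivial unless $G\ge(\ln N)^A$. In that case
Proposition~\ref{converse} gives $\TNA>\log_2M+r$ for
$r=\frac12G(\ln N)^{-A_0}\ge\frac12\ln^3N$. Since $1/3>1-\ln2$,
Proposition~\ref{adaptive} gives $\TA\le\log_2M+o(r)$.
\end{IEEEproof}

\subsection{A nonadaptive design}

We use the design of \cite{jas}. The treatment of large overlaps through private
tests follows \cite{cghl1}. The new point is the estimate for small overlaps, which
loses only a constant factor.

\begin{IEEEproof}[Proof of Proposition~\ref{design}]
Let $r=C_0G+C_\epsilon$, $T=\lceil\log_2M+r\rceil$ and $\Delta=(T/K)\ln2$. Since
$(N/K)^K\le M\le(eN/K)^K$, we have $\Delta=\ln(1/\lambda)+O(1)$. Thus $K=o(T)$ and
$(\Delta+1)/T\le1/K$. Also
\begin{equation}\label{Gbound}
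K\lambda2^\Delta\le16G+1,
\end{equation}
because $\Delta\le\ln(1/\lambda)+4$ if $K>C_\epsilon+1$, and otherwise the left side
tends to $0$.

Independently, each item makes $\lfloor\Delta\rfloor$ or $\lceil\Delta\rceil$ uniform
draws from the tests, with replacement, the mean number of draws being $\Delta$.
With probability at least $1-\epsilon/2$ the defective columns have the following
properties.
\begin{itemize}
\item[(a)] The number $m$ of positive tests is $T/2+O_\epsilon(\sqrt T)$.
\item[(b)] For every $j$, any $j$ defectives together occupy
$T(1-2^{-j/K})+o(T)$ tests.
\item[(c)] Each defective has at least $c_0\Delta$ \emph{private} tests, containing
no other defective. Here $c_0=c_0(\theta)>0$.
\end{itemize}
Indeed, (a) is Chebyshev's inequality. For (b), use the bounded differences
inequality with deviation $T^{3/4}K^{1/4}$ and a union bound over $2^K$ subsets.
For (c), suppose the other defectives occupy at most $(\frac12+o(1))T$ tests. Until
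$c_0\Delta$ private tests have appeared, each draw gives a new one with probability
at least $\frac12-2c_0$. So the failure probability is at most
$2^{-(1-\delta)\Delta}$, where $\delta\to0$ as $c_0\to0$. For small $c_0$ this is
$o(1/K)$, since $K\le\lambda^{-\theta/(1-\theta)}$ and $\theta/(1-\theta)<\ln2$.

Fix such columns. A \emph{rival} is another $K$-set with the same outcome. Consider
a set containing exactly $j<K$ defectives, which occupy $u$ tests. Its other
columns are independent of ours, and by symmetry among the remaining $T-u$ tests,
\begin{equation}\label{rival}
\Pr(\text{it is a rival})\le
\frac{\Pr(\text{they hit exactly $m-u$ of these tests})}{\binom{T-u}{m-u}} .
\end{equation}
We bound the expected number of rivals in three ranges.

\emph{Small overlaps, $j\le K/20$.} Here $u\le j(\Delta+1)\le T/20$, and
$(m-u)/(T-u)\in[0.4,0.6]$. We claim that the numerator in \eqref{rival} is
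$O(T^{-1/2})$. If $b$ balls are thrown into $n$ bins, the probability of occupying
exactly $k$ bins, multiplied by $1-k/n$, is the probability that bin number $k+1$
in order of discovery is found by ball $b+1$. This waiting time is a sum of
independent geometric variables. For $k/n\in[0.4,0.6]$ its atoms are $O(n^{-1/2})$
by the Berry--Esseen theorem, which proves the claim.

By Stirling's formula and (a), the bound \eqref{rival} is therefore
$O_\epsilon(2^{u-T}e^{4u^2/T})$. There are at most $M(K\lambda)^j/j!$ sets with
overlap $j$. So this range contributes at most
\[
O_\epsilon(2^{-r})\sum_{j\le K/20}\frac1{j!}
\Big(K\lambda\,2^{\Delta+1}e^{4(\Delta+1)j/K}\Big)^j .
\]
By \eqref{Gbound}, the terms with $j\le K/\Delta$ sum to at most $e^{O(G+1)}$, with
an absolute implied constant. Each other term is at most
$(O(\Delta)\lambda e^{(\ln2+0.2)\Delta})^j\le2^{-j}$. Suitable $C_0$ and $C_\epsilon$
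make the contribution at most $\epsilon/4$.

\emph{Large overlaps, $d=K-j\le c_1K$.} The $d$ omitted defectives have at least
$c_0\Delta d$ private tests. These must all be hit by at most $d(\Delta+1)\le c_1T$
new draws, which has probability at most $c_1^{c_0\Delta d}$. There are at most
$N^{2d}$ such sets, and $\Delta\ge\frac12\ln N$. For small enough $c_1=c_1(\theta)$,
the total contribution is $o(1)$.

\emph{Intermediate overlaps.} Put $x=2^{j/K-1}$, which lies in a compact subinterval
of $(\frac12,1)$. By (b) and \eqref{rival}, the probability of being a rival is at
most $2^{-Th(x)/(2x)+o(T)}$. The number of sets is at most
$2^K(eN/d)^d=2^{T\log_2(1/x)+o(T)}$. Now $h(x)>2x\log_2(1/x)$ on $(\frac12,1)$,
because the difference is strictly concave there and vanishes at both ends. So this
range contributes $o(1)$ too.

Hence the error probability, averaged over designs, is less than $\epsilon$.
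\end{IEEEproof}

\subsection{An adaptive algorithm}

Searching for one defective at a time loses a constant number of tests per
defective to rounding, which is more than we can afford. We instead overlap the end
of each search with the start of the next. Combining two searches to avoid rounding
losses goes back to Chang and Hwang \cite{ch}.

\begin{IEEEproof}[Proof of Proposition~\ref{adaptive}]
Put $n=\log_2(1/\lambda)$, $\ell=\lceil\lambda^{-1/6}\rceil$ and
$\eta=8\lambda^{1/6}$. List the items in order, followed by infinitely many
fictitious ones. With probability $1-O(K\lambda^{5/6})=1-o(1)$, no two defectives
are within distance $\ell$; call such a defective set \emph{separated}.

There are $K$ rounds. A round starts with a \emph{cell}, an interval of at most
$\ell$ items containing a defective $a$. It identifies $a$ and finds a cell for the
next defective $b$. (The first round has no $a$. After the last round we finish by
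binary search.) The algorithm computes probabilities under a law $\mathbb Q$ in
which the position of $b$, counted from the end of the current cell, is geometric
with parameter $\lambda$. For each separated set $S$,
\begin{equation}\label{Qmass}
\mathbb Q(S)\ge\lambda^K(1-\lambda)^{N-K}\ge\frac1{(N+1)M}.
\end{equation}

Suppose that $k$ values of $a$ are still possible. A \emph{regular} test pools the
$\lfloor k/2\rfloor$ least likely of them. It then adds the longest initial segment
of the items after the cell that keeps the probability of a negative outcome at
least $\frac12$. The round ends when $k=1$ and $b$ is confined to at most $\ell$
items. If a round has more than $5n/6$ positive outcomes while $k>1$, we
\emph{abandon} it and find $a$ and $b$ by ordinary binary searches. For a separated
set this takes $O(\ln N)$ tests.

We claim that each regular test is negative with probability at most
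$\frac12+\eta$. It suffices to show that no value of $b$ has conditional probability
above $\eta$. If $k=1$, then $b$ is geometric on an interval of more than $\ell$
items, so this is clear. Suppose $k>1$, that the cell had $k_0$ items, and that the
round has had $p$ positive and $q$ negative outcomes. Each negative outcome at least
halves $k-1$, so $k\le2k_02^{-q}$ and $q\le\log_2\ell$. At the start of the round
each value of $a$ had probability at most $2/k_0$. So the surviving pairs $(a,b)$
with a given $b$ had total probability at most $4\lambda2^{-q}$. By induction, the
outcomes so far had probability at least $2^{-q}(\frac12-\eta)^p\ge2^{-p-q-1}$. The
ratio is at most $8\lambda2^p\le\eta$, as claimed.

Negative outcomes have conditional probability at least $\frac12$. So, given the
past, a round is abandoned with probability
$O(2^{-n(1-h(1/6))})\le\lambda^{1/3}$, as $1-h(1/6)>0.349$. Outside an event of
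$\mathbb Q$-probability $N^{-3}$, only $O(K\lambda^{1/3}+\ln N)$ rounds are abandoned.

Let $p_t$ be the conditional probability of the observed outcome of the $t$th
regular test. By the claim, $\prod_t2p_t/(1+4\eta^2)$ is a supermartingale, so it
stays below $N^3$ outside an event of $\mathbb Q$-probability $N^{-3}$. Also
$\prod_tp_t\ge\mathbb Q(S)$. By \eqref{Qmass}, the number of regular tests is then at
most $(1+O(\eta^2))(\log_2M+O(\ln N))$. Again by \eqref{Qmass}, the two exceptional
events contain only $o(M)$ separated sets. Stopping at the stated number of tests
therefore gives error probability $o(1)$.
\end{IEEEproof}

\subsection{A converse for all nonadaptive designs}

From now on, $x\lesssim x'$ means $x\le(\ln N)^{O(1)}x'$ with an absolute exponent,
and $\Ot(x)$ denotes a quantity whose absolute value is $\lesssim x$. Put
$W=\lceil\ln^3N\rceil$.

\begin{IEEEproof}[Proof of Proposition~\ref{converse}]
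Take a design with $T\le\log_2M+r$ tests and error probability at most $\epsilon$.
We may assume that the design and decoder are deterministic. Give each item an
independent Poisson$(\lambda)$ number of copies, and call it defective if this number
is positive. We call the Poisson mean the \emph{intensity}. Each $K$-set, with no
repeated copies, has probability $e^{-K}\lambda^K\le1/M$. The correctly decoded sets
form a family $\mathcal F$ with distinct outcomes. Since $K^2=o(N)$, this family has
probability $\Omega(K^{-1/2})$, which exceeds $4/N$.

\emph{Step 1: Bounding the column sizes.} Outside an event of probability $N^{-2}$,
all pools of total intensity above $10\ln N$ are positive, and all other pools hold
at most $100\ln N$ defectives. Remove the exceptional sets from $\mathcal F$ and
delete the former pools. Outcomes remain distinct. We keep writing $T$ for the
current number of tests.

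Call an item \emph{heavy} if it is in more than $W$ tests. Any $j$ heavy items of a
set in $\mathcal F$ occupy at least $jW/(100\ln N)$ tests. So at most
$N^j2^{T-jW/(100\ln N)}\le2^TN^{-j}$ sets in $\mathcal F$ have exactly $j$ heavy
items. The sets with $j>r+2$ have total probability at most $N^{-2}$, and we remove
them. The remaining probability is at least $3/N$, so the heavy items have total
intensity $\Ot(r)$.

Fix the heavy part of the defective set so that $\mathcal F$ has conditional
probability at least $3/N$, and delete all heavy items. We now have a design with
$|c_i|\le W$ and a family $\mathcal F$ with distinct outcomes and probability at
least $3/N$. Each of its members $S$ satisfies
\begin{equation}\label{atom}
\Pr(S)\le e^{\Ot(r)}/M\le e^{\Ot(r)}2^{-T}.
\end{equation}
In particular, $T\ge\log_2|\mathcal F|\ge\log_2M-\Ot(r)$.

\emph{Step 2: Comparison with independent outcomes.} Let $\Pi$ be the law of $y$.
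Let $a_t$ be the intensity of pool $t$ and $\pi_t=1-e^{-a_t}$. Let $U=\prod_tU_t$ be
the product law with the same marginals as $\Pi$, and put
$B=\sum_t(\pi_t-\frac12)^2$.

Finner's inequality \cite{finner} states that
$\E\prod_tF_t^{1/W}\le\prod_t(\E F_t)^{1/W}$ for nonnegative functions $F_t$ of
independent variables, if each variable affects at most $W$ of them. Taking
$F_t=(2U_t(y_t))^{-1/2}$, whose mean is at most $\exp(-(\pi_t-\frac12)^2/2)$, gives
\[
\E_\Pi\big(2^TU(y)\big)^{-1/(2W)}\le e^{-B/(2W)} .
\]
So $2^TU(y)\ge e^BN^{-2W}$ outside an event of probability $1/N$. By \eqref{atom},
a subfamily of $\mathcal F$ of probability at least $2/N$ satisfies
$U(y(S))\ge e^{B-\Ot(r)}\Pr(S)$. Its outcomes are distinct. Summing over it shows,
first, that $B\lesssim r$, and second, that for $0<s\le\frac12$ and $\alpha=1-s$,
\begin{equation}\label{Zlower}
Z:=\sum_y\Pi(y)^\alpha U(y)^s\ge e^{-\Ot(r)} .
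\end{equation}
Delete the $O(B)$ tests with $a_t\notin[\frac12,1]$. By H\"older's inequality this
does not decrease $Z$.

Since $r\le G$, we have $\sum_t|\pi_t-\frac12|\le\sqrt{BT}\lesssim K\sqrt\gamma$.
Consequently
\[
\lambda\sum_i|c_i|=\sum_ta_t\ge\ln M-o(K)\ge K\big(\ln(1/\lambda)-\tfrac12\big).
\]
So at least $N/(2W)$ items have $|c_i|\ge\ln(1/\lambda)-1$. Each pool has at most
$1/\lambda$ items, so only $\Ot(N\sqrt\gamma)$ items have
$\sum_{t\in c_i}|\pi_t-\frac12|>1$. Thus at least $N/(3W)$ items satisfy
\begin{equation}\label{good}
|c_i|\ge\ln(1/\lambda)-1\qquad\text{and}\qquad\sum_{t\in c_i}|\pi_t-\tfrac12|\le1 .
\end{equation}

\emph{Step 3: Interpolation.} For $\rho\in[\frac12,1]$ and $u\in[0,2/W]$, change the
intensity of each item to $\rho\lambda$. Add to each test $t$ a \emph{dummy} item,
with column $\{t\}$ and intensity $(1-\rho)a_t+u$. The symbols $\Pi$, $U$, $\pi_t$
and $Z=Z(\rho,u)$ now refer to this model. Note that $\pi_t=1-e^{-a_t-u}$, so $U$
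does not depend on $\rho$. We always have $Z\le1$, and \eqref{Zlower} bounds $Z(1,0)$
from below. Define
\[
g_i=\min\Big\{1,\ \lambda\prod_{t\in c_i}\pi_t^{-1}\Big\}.
\]
An item that satisfied \eqref{good} now has $\prod_{t\in c_i}2\pi_t\le e^6$, and hence
$g_i\ge\gamma/(2e^6)$. Therefore
\begin{equation}\label{gsum}
\lambda\sum_ig_i\gtrsim G .
\end{equation}

For a function $p$ of $y$ and a set $b$ of tests, let $p^b(y)$ be the value of $p$
after the coordinates in $b$ are set to $1$. Write $p^t$ when $b=\{t\}$, and
$\|\cdot\|$ for the norm of $L^2(U)$. Put
\[
L=\Pi/U,\qquad\psi=L^{\alpha/2}/\sqrt Z,\qquad h_t=\|\psi^t-\psi\| .
\]
The derivative of $\E_\Pi p$ with respect to the intensity of an item with column
$c$ is $\E_\Pi(p^c-p)$. The law $U$ is itself generated by dummies of intensities
$a_t+u$. So for $u>0$, writing $x_t=L/L^t$,
\[
\partial_uZ=\sum_t\E_U\big[(L^t)^\alpha(\alpha x_t+s-x_t^\alpha)\big].
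\]
The weighted AM--GM inequality gives $(1-2s)x+2s\sqrt x\ge x^\alpha$. Equivalently,
$\alpha x+s-x^\alpha\ge s(1-\sqrt x)^2$, and this is at least $s(1-x^{\alpha/2})^2$.
Hence
\begin{equation}\label{du}
\partial_u\ln Z\ge s\sum_th_t^2 .
\end{equation}
The other derivative is controlled by the following inequality, proved in the
Appendix.

\begin{lemma}\label{key}
There are absolute constants $A_1,A_2>0$ such that, with $s=(\ln N)^{-A_1}$ and
$P=(\ln N)^{A_2}$, for all $\rho\in[\frac12,1]$ and $u\in[1/W,2/W]$,
\[
-\partial_\rho\ln Z\ge\frac\lambda P\sum_ig_i-P\Big(1+\sum_th_t^2\Big).
\]
\end{lemma}

Follow the path $u=(1+x)/W$, $\rho=1-xs/(WP)$ for $0\le x\le1$. The terms in $h_t$
from \eqref{du} and Lemma~\ref{key} cancel, leaving
\[
\frac{d}{dx}\ln Z\ge\frac{s\lambda}{WP^2}\sum_ig_i-1 .
\]
At the end of the path $Z\le1$, and $Z(1,0)\le Z(1,1/W)$ by \eqref{du}. Integrating
and using \eqref{gsum} gives $G\lesssim1-\ln Z(1,0)$. By \eqref{Zlower}, we conclude
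that $G\lesssim r$.
\end{IEEEproof}

\section{Conclusion}

For noise-free testing with a fixed error probability, the range in which adaptivity
gives no first-order gain splits in two. Up to $K=N^{\theta_0}$, nonadaptive testing
is within a constant number of tests of the counting bound. For exponents strictly
between $\theta_0$ and $\theta_1$, adaptivity saves $K^{2-\ln2}/N^{1-\ln2}$ tests, up
to a polylogarithmic factor.

We have not removed that factor, and we have not decided when the bounded gap below
$\theta_0$ is exactly zero. Our nonadaptive design is decoded by exhaustive search,
and we do not know whether an efficient decoder can achieve the same excess. The
corresponding questions for noisy models are not addressed here.

\section*{Appendix. \ An inequality about the interpolation}

We prove Lemma~\ref{key}. The idea is that the tests in a column are positively
correlated, as in Harris's inequality \cite{harris}, and that the item owning the
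column adds a further correlation of about $g_i$. We need this under the tilted law
\[
\nu=\psi^2U=\Gamma^2\Pi,\qquad\text{where }\Gamma=L^{-s/2}/\sqrt Z .
\]
Put $\Lambda=W^2$. Until the last step, $s\in(0,1/\Lambda]$ is arbitrary, and no
implied constant depends on it.

Each value of $y_t$ has $U_t$-probability at least $\frac14$, so
$\|p^t\|\le2\|p\|$. We often change weights using the following consequence of
$p^2-q^2=2q(p-q)+(p-q)^2$. On any probability space, if $|\phi|\lesssim1$, then
\begin{equation}\label{change}
\big|\E(p^2-q^2)\phi\big|\lesssim\|p-q\|\big(\|q\phi\|+\|p-q\|\big),\qquad
\|p\phi\|\le\|q\phi\|+\Ot(\|p-q\|).
\end{equation}

Let $V_t$ be the expected conditional variance of $\Gamma(y)$ under the Poisson
model, given the items outside pool $t$. (Pools now include their dummies.) Let
$f_b=\prod_{t\in b}y_t/\pi_t$ and $\beta_t=(\E_\nu f_{\{t\}}-1)/\alpha$. Let $\E_b$
denote averaging over the coordinates in $b$ under $U$.

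In Steps 1--3 we fix a non-dummy item $i$ with column $c$, and put
\[
H^2=\lambda+\sum_{t\in c}h_t^2,\qquad R^2=H^2+\sum_{t\in c}V_t .
\]
Let $\Pi'=L'U$ be the law of $y$ when item $i$ is deleted. For $b\subseteq c$, define
\[
L_b=\E_bL',\qquad\psi_b=L_b^{\alpha/2}/\sqrt Z,\qquad\Gamma_b=L_b^{-s/2}/\sqrt Z,\qquad
w_b=(L')^b/L_b .
\]
Then $w_b$ is the conditional expectation of $f_b$ under $\Pi'$, given the outcomes
outside $b$. The dummies of $b$ are independent of those outcomes, so
$(2W)^{-W}\le w_b\le4^W$. Hence $\xi_b=\ln w_b$ satisfies $|\xi_b|\le\Lambda$.

\emph{Step 1: Marginals.} We claim that
\begin{equation}\label{marg}
\|\psi_b-\psi\|^2+\E_U|\psi_b^2-\E_b\psi^2|+\E_{\Pi'}(\Gamma_b-\Gamma)^2\lesssim H^2 .
\end{equation}

First suppose that no item is deleted, so $L'=L$. Fix the coordinates outside $b$.
Then $\psi_b$ is the $L^{2/\alpha}$ norm of $\psi$ on a space whose atoms have mass
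at least $4^{-W}$. On this space that norm is at most $4^{sW/2}\le2$ times the $L^2$
norm. So $0\le\psi_b-\E_b\psi\le2(\mathrm{Var}_b\,\psi)^{1/2}$, and the Efron--Stein
inequality gives $\|\psi_b-\psi\|^2\le5\sum_{t\in b}h_t^2$. With $x=L/L_b\le4^W$, the
other two terms of \eqref{marg} equal
\[
\E_U\big[\psi_b^2(\alpha x+s-x^\alpha)\big]\qquad\text{and}\qquad
\E_U\big[\psi_b^2(x^{1/2}-x^{\alpha/2})^2\big].
\]
Since $x^s\le4$, both functions of $x$ are $O((1-x^{\alpha/2})^2)$. So both terms are
$O(\|\psi_b-\psi\|^2)$.

Now delete $i$. With $\kappa=1-e^{-\rho\lambda}$ we have
\begin{equation}\label{plant}
L=(1-\kappa)L'+\kappa f_cL_c .
\end{equation}
Where $f_c=0$, we have $L=(1-\kappa)L'$. Elsewhere, $L$ and $L'$ are at least
$e^{-\Lambda}L_c$ and differ by at most $\lambda f_cL_c$. Also $L_c=\E_cL$ and
$\E_UL_c^\alpha\le4Z$. It follows that
\begin{equation}\label{del}
\E_U\big[|L-L'|\min(L,L')^{-s}\big]=O(\lambda Z).
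\end{equation}
Hence $\E_U|\psi_\emptyset^2-\psi^2|$ and $\E_{\Pi'}|\Gamma_\emptyset^2-\Gamma^2|$ are
$O(\lambda)$. Applying the previous paragraph to $L'$, and using
$(p-q)^2\le|p^2-q^2|$ for $p,q\ge0$, proves \eqref{marg}.

Next let $t\in c\setminus b$, $b'=b\cup\{t\}$ and $m=\ln\big((L_b)^t/L_{b'}\big)$. Then
\begin{equation}\label{chain}
\xi_{b'}=(\xi_b)^t+m,\qquad-\ln(2W)\le m\le\ln4,\qquad
e^{\alpha m/2}=(\psi_b)^t/\psi_{b'} .
\end{equation}
By \eqref{marg}, both $(\psi_b)^t$ and $\psi_{b'}$ are within $\Ot(H)$ of $\psi$ in
norm. So $\|\psi_{b'}m\|\lesssim H$. By \eqref{marg} again,
\[
\E_U\big[\psi_{b'}^2(e^{\alpha m}-1)\big]
=\E_U\big[f_{\{t\}}\psi_b^2\big]-\E_U\psi_{b'}^2=\alpha\beta_t+\Ot(H^2).
\]
Expanding the exponential and using \eqref{change} gives
\begin{equation}\label{m}
\E_\nu m^2\lesssim H^2,\qquad\E_\nu m=\beta_t+\Ot(H^2).
\end{equation}
If no item is deleted and $b=\emptyset$, the same proof gives \eqref{m} with $h_t$ in
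place of $H$.

\emph{Step 2: Adding one test.} Let $\varphi$ be either $\varphi_1(\xi)=\xi$ or
$\varphi_2(\xi)=\xi-\xi^2/(4\Lambda)$. In both cases $\varphi(\ln w)$ is increasing and
concave in $w$ for $|\ln w|\le\Lambda$. Put $v_b=\E_\nu\xi_b^2$. We claim that
\begin{equation}\label{step}
\E_\nu\varphi(\xi_{b'})\ge\E_\nu\varphi(\xi_b)+\beta_t-\Ot\big(R(\sqrt{v_b}+R)\big).
\end{equation}

Let $X$ be the Poisson configuration with $i$ deleted. If test $t$ is positive, put
$X^+=X$. Otherwise form $X^+$ by adding an independent sample of pool $t$,
conditioned to be nonempty. Then $X^+$ has the law of $X$ given $y_t=1$.

Let $z$ and $z^+$ be the outcomes of $X$ and $X^+$ outside $b$. Since $t\notin b$,
$z^+$ is a function of $z$ and the independent sample. As $f_b$ is increasing,
\[
\E[w_b(z)\mid z^+]=\E[f_b(X)\mid z^+]\le\E[f_b(X^+)\mid z^+]=w_b(z^+).
\]
Jensen's inequality now gives
\begin{equation}\label{jensen}
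\E\big[\Gamma_b(z^+)^2\varphi(\xi_b(z^+))\big]\ge
\E\big[\Gamma_b(z^+)^2\varphi(\xi_b(z))\big].
\end{equation}

Since $\Pi'(y_t=1)=\pi_t+O(\lambda)$, the left side of \eqref{jensen} is
$\E_U\big[(\psi_b^2\varphi(\xi_b))^t\big]+\Ot(\lambda)$. Also
$\|(\psi_b\xi_b)^t\|\le2\|\psi_b\xi_b\|\lesssim\sqrt{v_b}+H$. So \eqref{change} shows
that the left side is $\E_\nu\varphi((\xi_b)^t)$, up to the error allowed in
\eqref{step}, and that $\|\psi\,(\xi_b)^t\|\lesssim\sqrt{v_b}+H$.

For the right side, note that resampling pool $t$ in the full model changes $\Gamma$
by $2V_t$ in mean square. On the event $X^+\ne X$, the law of $(X,X^+)$ is at most a
constant times the law of that resampled pair. With \eqref{marg}, this gives
$\E(\Gamma_b(z^+)-\Gamma(X))^2\lesssim R^2$. By \eqref{change} and \eqref{del}, the
right side of \eqref{jensen} is $\E_\nu\varphi(\xi_b)$, up to the same error.

Finally, $\varphi(\xi+m)=\varphi(\xi)+m+O(|\xi m|+m^2)$. So \eqref{chain}, \eqref{m} and
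the Cauchy--Schwarz inequality give \eqref{step}.

\emph{Step 3: The whole column.} Add the tests of $c$ one at a time, starting from
$\xi_\emptyset=0$. Let $v^*$ be the largest $v_b$ encountered, attained at $b^*$. Apply
\eqref{step} with $\varphi_2$ up to $b^*$, and with $\varphi_1$ afterwards. Changing from
$\varphi_2$ to $\varphi_1$ at $b^*$ gains $v^*/(4\Lambda)$, and there are at most $W$
steps. Hence
\begin{equation}\label{column}
\E_\nu\xi_c-\sum_{t\in c}\beta_t\ge\frac{v^*}{4\Lambda}-\Ot\big(R(\sqrt{v^*}+R)\big)
\ge\frac{v^*}{8\Lambda}-\Ot(R^2).
\end{equation}

Now restore item $i$. Put $\zeta=\ln(L^c/L_c)$ and $q_i=\E_\nu\zeta^2$; again
$|\zeta|\le\Lambda$. By \eqref{plant},
\[
\zeta=\xi_c-\rho\lambda+
\ln\Big(1+(e^{\rho\lambda}-1)\,e^{-\xi_c}\prod_{t\in c}\pi_t^{-1}\Big).
\]
The last logarithm is nonnegative, and is at least $g_i/8$ when $\xi_c\le1$. That
event has $\nu$-probability at least $1-v^*$. If $g_i<1$, the logarithm is also at
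most $2g_i+|\xi_c|$. So in all cases $q_i\lesssim v^*+g_i+\lambda$. Combining these
facts with \eqref{column}, and treating $v^*\ge\frac12$ and $v^*<\frac12$ separately,
we get
\begin{equation}\label{gain}
\E_\nu\zeta-\sum_{t\in c}\beta_t\ge\frac{g_i+q_i}{P_1}-\Ot(R^2),
\end{equation}
where $P_1$ is a fixed power of $\ln N$.

\emph{Step 4: Summing over items.} We now write $H_i$ for the value of $H$ at item
$i$. Let $J(b)=\E_\Pi(\Gamma^2)^b-1$. Since $U$ does not depend on $\rho$,
\begin{equation}\label{drho}
-\partial_\rho\ln Z=\alpha\lambda\sum_iD_i,\qquad D_i=\sum_{t\in c_i}J(\{t\})-J(c_i).
\end{equation}
We have $J(c)=\E_U[\psi_c^2e^{-s\zeta}]-1$ and $|s\zeta|\le1$. So \eqref{marg} and
\eqref{change} give
\[
J(c_i)=-s\,\E_\nu\zeta+\Ot(H_i^2+s^2q_i).
\]
In the same way, \eqref{m} with no item deleted gives $J(\{t\})=-s\beta_t+\Ot(h_t^2)$.
By \eqref{gain},
\begin{equation}\label{Di}
D_i\ge\frac{s(g_i+q_i)}{P_1}-\Ot\Big(H_i^2+s^2q_i+\sum_{t\in c_i}V_t\Big).
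\end{equation}

It remains to bound the $V_t$. The Poisson Poincar\'e inequality
\cite[Chapter 18]{lp} states that
$\mathrm{Var}\,F(X)\le\sum_k\lambda_k\E(F(X+e_k)-F(X))^2$ when the coordinates $X_k$
are independent Poisson$(\lambda_k)$ variables. Applied within pool $t$, it gives
\[
V_t\le\E_\Pi(\Gamma^t-\Gamma)^2+\lambda\sum_{i:\,t\in c_i}\E_\Pi(\Gamma^{c_i}-\Gamma)^2 .
\]
Since $\Gamma^c=\Gamma_ce^{-s\zeta/2}$, \eqref{change} and \eqref{marg} with no item
deleted give $\E_\Pi(\Gamma^{c_i}-\Gamma)^2\lesssim s^2q_i+H_i^2$. Likewise
$\E_\Pi(\Gamma^t-\Gamma)^2\lesssim h_t^2$. As $a_t\le1$, $|c_i|\le W$ and $K\lambda\le1$,
we obtain
\[
\lambda\sum_iH_i^2\le1+\sum_th_t^2,\qquad
\lambda\sum_i\sum_{t\in c_i}V_t\le\sum_tV_t\lesssim1+\sum_th_t^2+s^2\lambda\sum_iq_i .
\]
Summing \eqref{Di} therefore gives, for another fixed power $P_2$ of $\ln N$,
\[
\lambda\sum_iD_i\ge\frac{s\lambda}{P_1}\sum_ig_i
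+\Big(\frac s{P_1}-P_2s^2\Big)\lambda\sum_iq_i-P_2\Big(1+\sum_th_t^2\Big).
\]
Neither $P_1$ nor $P_2$ depends on $s$. Choose $A_1$ so that $s=(\ln N)^{-A_1}$ is at
most $\min\{1/\Lambda,1/(P_1P_2)\}$. The middle term is then nonnegative, and
Lemma~\ref{key} follows from \eqref{drho}. \hfill$\blacksquare$

\end{document}
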